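\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bO}{\boldsymbol{\Omega}}
\newcommand{\mC}{\mathcal{C}}
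\newcommand{\mD}{\mathcal{D}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\eps}{\varepsilon}

\title{Post-clustering Inference under Unknown Dependence\\ between Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
González-Delgado \textit{et al.}~\cite{GDCN} obtained a selective test for the difference between the means of two estimated clusters in a matrix normal model. Their main theorem requires both covariance matrices to be known, and the one between observations to be compound symmetric. We give an explicit $p$-value for the same hypothesis that requires knowledge of neither matrix. It controls the selective type I error in finite samples, from a single data matrix, for every clustering algorithm and with unrestricted means. The covariance need not be separable or stationary, and the data may follow any unimodal elliptical law. The user supplies only a bound $\kappa$ on the total correlation between one observation and the sample, and we show that some restriction on the dependence is needed. For separated clusters, the test is consistent as soon as $\kappa=o(n)$. For clusters of equal size and small levels, it attains the worst-case detection boundary of tests that know the covariance, with the exact constant if the effective rank of the feature covariance is given.
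\end{abstract}

\section{Introduction}

When two groups have been found by a clustering algorithm, a test comparing their means must account for the way they were chosen. The usual requirement is control of the selective type I error~\cite{FST}, that is, of the rejection probability given the output of the algorithm. Gao \textit{et al.}~\cite{Gao} achieved this for hierarchical clustering, and Chen and Witten~\cite{CW} for $k$-means, with independent Gaussian observations of known covariance. González-Delgado, Deronzier, Cortés and Neuvial~\cite{GDCN} turned to the model
\begin{equation}\label{MN}\tag{MN}
\bX\sim\mathcal{MN}_{n\times p}(\bmu,\bU,\bS),
\end{equation}
in which the covariance between rows $i$ and $j$ is $U_{ij}\bS$. Their main result~\cite[Theorem 2.2]{GDCN} gives an exact test when $\bU$ and $\bS$ are known and $\bU$ is compound symmetric. They also prove asymptotic validity when $\bU$ is known and $\bS$ is estimated on an independent copy of the data.

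Compound symmetry amounts to a random shift common to all observations, so it excludes serial and spatial dependence. Moreover, $\bU$ is rarely known, and it is hard to estimate from one matrix whose mean is unrestricted. The existing finite-sample results on unknown covariance concern independent observations. Yun and Barber~\cite{YB} treat $\bS=\sigma^2\bI_p$ with $\sigma$ unknown, and Chen and Gao~\cite{CG26} have recently treated an arbitrary unknown $\bS$. Both works take $\bU=\bI_n$. Both also replace the hypothesis of~\cite{Gao,GDCN} by the more restrictive one that all observations in the two clusters have the same mean. For panel data, Akgun \textit{et al.}~\cite{APUY} allow dependence between the clustered units, but they estimate it along a growing time dimension and their guarantee is asymptotic.

Here we keep the hypothesis of~\cite{GDCN} and obtain a finite-sample guarantee when the dependence between observations and the dependence between features are both unknown. We know of no earlier result of this kind. We work in the model
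\begin{equation}\label{ell}\tag{ell}
\bX\text{ has density }\quad f(\bx)=g\bigl(\langle \bx-\bmu,\bO^{-1}(\bx-\bmu)\rangle\bigr),\qquad g\text{ non-increasing},
\end{equation}
where $\bO$ is a positive definite operator on $\R^{n\times p}$. It contains~\eqref{MN}, every other non-degenerate Gaussian law, and the multivariate Student laws.

Our method does not condition on a sufficient statistic. For each null distribution we construct a flow on the sample space that expands volume, never decreases the density, and has a speed bounded by observable quantities. The flow depends on the unknown parameters, but it is used only in the proof. It shows that data lying deep inside the selection event are conditionally unlikely.

Several ingredients have precedents. The balance between a divergence and a score is the one behind Stein's identity~\cite{Stein}. The distance to the nearest data set with a different output is used in differential privacy~\cite{DL}. Inference under a user-specified bound on correlation is developed, without selection, by Müller and Watson~\cite{MW}.

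The rest of the paper has three parts, followed by a discussion and the proofs.
\begin{itemize}
\item Section~\ref{sec:known} recalls the setting and, as a preliminary, removes compound symmetry when the covariance is known.
\item Section~\ref{sec:unknown} contains the main result, Theorem~\ref{th:main}, on unknown covariance.
\item Section~\ref{sec:power} studies power and gives lower bounds that apply to every valid test.
\end{itemize}

\section{Selective inference for clustering under known dependence}\label{sec:known}

\subsection{Problem setting and González-Delgado \textit{et al.}'s approach}

The rows $A_i$ of $\bA\in\R^{n\times p}$ are viewed as column vectors. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius product and norm, and
\[
\|\bA\|_\infty=\max_i|A_i|.
\]
The operator $\bO$ has $p\times p$ blocks $\Omega_{ij}$ and acts by $(\bO\bA)_i=\sum_j\Omega_{ij}A_j$. For Gaussian data we take $\Omega_{ij}=\mathrm{Cov}(X_i,X_j)$.

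A clustering algorithm $\mC$ is a measurable map from $\R^{n\times p}$ to the partitions of $\{1,\dots,n\}$, with labelled clusters if the algorithm provides labels. Any random seed is independent of the data and held fixed. Consider a partition $\mP$ with $K$ clusters and two of these clusters, $\mG_1$ and $\mG_2$. Set
\[
E=\{\bx:\mC(\bx)=\mP\},\qquad m=\min(|\mG_1|,|\mG_2|),\qquad
\nu_i=\frac{\mathbf 1\{i\in\mG_1\}}{|\mG_1|}-\frac{\mathbf 1\{i\in\mG_2\}}{|\mG_2|}.
\]
For $\delta\in\R^p$, the null hypothesis is
\begin{equation}\label{H0}\tag{H0}
\bmu^T\nu=\delta.
\end{equation}
Nothing else is assumed about $\bmu$. The hypothesis of~\cite{Gao,GDCN} is the case $\delta=0$, and the other values yield confidence regions. A test has selective level $\alpha$ if, under~\eqref{H0},
\begin{equation}\label{sel}
\PP\bigl(\text{reject}\mid\bX\in E\bigr)\le\alpha.
\end{equation}
Averaging~\eqref{sel} over the partitions that contain $\mG_1$ and $\mG_2$ gives the same bound conditionally on $\{\mG_1,\mG_2\in\mC(\bX)\}$, which is the criterion used in~\cite{GDCN}.

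Let $\bV=\sum_{i,j}\nu_i\nu_j\Omega_{ij}$ and $\|z\|_\bV=(z^T\bV^{-1}z)^{1/2}$. The test of~\cite{GDCN} compares $\|\bx^T\nu\|_\bV$ with a truncated $\chi_p$ law, after conditioning on the orthogonal projection of $\bX$ onto $\nu^\perp$. Under~\eqref{MN}, this projection is independent of $\bX^T\nu$ for all pairs of groups only if $\bU=(a-b)\bI_n+b\mathbf 1_{n\times n}$~\cite[Proposition 2.1]{GDCN}.

\subsection{Extension to an arbitrary known covariance}

That restriction disappears if one conditions on the residual of the regression of $\bX$ on $\bX^T\nu$. This device is due to Lee \textit{et al.}~\cite{Lee}, and versions of it are used after clustering in~\cite{CG23,APUY}. The next statement is a routine adaptation, recorded as a benchmark. Define $\bx'(\phi)$ by
\[
x'_i(\phi)=x_i+\Bigl(\frac{\phi}{\|\bx^T\nu\|_\bV}-1\Bigr)\sum_j\nu_j\Omega_{ij}\bV^{-1}\bx^T\nu,
\]
and let $\mathbb F_p(\cdot,\mathcal S)$ be the distribution function of the $\chi_p$ law truncated to $\mathcal S$.

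\begin{prop}\label{prop:known}
Let $\bX$ be Gaussian with any positive definite covariance $\bO$, and let $\bmu^T\nu=0$. Set
\[
p_{\bO}(\bx)=1-\mathbb F_p\bigl(\|\bx^T\nu\|_\bV,\ \{\phi\ge0:\mG_1,\mG_2\in\mC(\bx'(\phi))\}\bigr).
\]
Then $p_{\bO}(\bX)$ is uniform on $(0,1)$ conditionally on $\{\mG_1,\mG_2\in\mC(\bX)\}$, whenever this event has positive probability.
\end{prop}

Under~\eqref{MN}, the perturbation acts along $\bU\nu/(\nu^T\bU\nu)$. For compound symmetric $\bU$ this vector is $\nu/|\nu|^2$, and we recover~\cite[Theorem 2.2]{GDCN}.

\section{Unknown dependence structures}\label{sec:unknown}

When $\bO$ is unknown, so is the line along which $p_{\bO}$ perturbs the data. We also cannot usefully ask for equality in~\eqref{sel}. Already for $\bO=\sigma^2\bI$ with $\sigma$ unknown, the sufficient statistic of the null model determines $|\bX^T\nu-\delta|$; see~\cite[Section 4.2]{FST}. We therefore look for a test that satisfies~\eqref{sel} uniformly over a large class of covariances.

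\subsection{Admissible dependence structures}

The class cannot contain all covariances, at least for procedures that do not depend on the unit of measurement.

\begin{prop}\label{prop:imposs}
Let $\delta=0$, and suppose that $\mC$ and a test $\psi:\R^{n\times p}\to[0,1]$ are invariant under $\bx\mapsto c\bx$ for all $c\neq0$. If $\psi$ satisfies~\eqref{sel} for every non-degenerate Gaussian null distribution, then $\psi\le\alpha$ almost everywhere on $E$.
\end{prop}

We restrict the strength of the dependence and leave its form free.

\begin{definition}\label{def:class}
For $\kappa,r\ge1$, the class $\mD(\kappa,r)$ consists of the positive definite $\bO$ with the following property. There are $v>0$ and a symmetric $p\times p$ matrix $B$ such that the blocks $\tilde\Omega_{ij}=\Omega_{ij}-B$ satisfy, for every $i$,
\begin{equation}\label{class}
\tr\tilde\Omega_{ii}\ge v,\qquad \sum_j|\tr\tilde\Omega_{ij}|\le\kappa v,\qquad \sum_j\|\tilde\Omega_{ij}\|\le\frac{\kappa v}{r}.
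\end{equation}
\end{definition}

Neither $v$ nor $B$ needs to be known. The ratio $n/\kappa$ is an effective number of observations. The parameter $r$ is an effective number of features, and one takes $r=1$ when nothing is known about them.

\begin{remark}[Matrix normal model]
Under~\eqref{MN}, the choice $B=b\bS$ shows that $\bO\in\mD(\kappa,r)$ as soon as, for some $b<\min_iU_{ii}$,
\[
\kappa\ge\frac{\max_i\sum_j|U_{ij}-b|}{\min_i(U_{ii}-b)}\qquad\text{and}\qquad r\le\frac{\tr\bS}{\|\bS\|}.
\]
Thus $\mD(1,1)$ contains every covariance allowed in~\cite[Theorem 2.2]{GDCN}. The value $\kappa=(1+\rho_0)/(1-\rho_0)$ covers all stationary AR(1) structures with coefficient in $[-\rho_0,\rho_0]$.
\end{remark}

\begin{remark}[Non-separable covariance]
Suppose that the rows have a common covariance $\bS$, and let $c_{ij}=\|\bS^{-1/2}\Omega_{ij}\bS^{-1/2}\|$ be the first canonical correlation between rows $i$ and $j$. Then $|\tr\Omega_{ij}|\le c_{ij}\tr\bS$ and $\|\Omega_{ij}\|\le c_{ij}\|\bS\|$, so any $\kappa\ge\max_i\sum_jc_{ij}$ is admissible. If each observation depends on at most $q$ others, one can take $\kappa=q+1$ without knowing which ones.
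\end{remark}

\subsection{A $p$-value that is valid over the whole class}

Let $\bP$ be the orthogonal projection of $\R^n$ that subtracts from each coordinate the average over its cluster in $\mP$. For $\bx\in E$, we use three statistics:
\[
d=|\bx^T\nu-\delta|,\qquad s=\frac{\|\bP\bx\|_F}{\sqrt n},\qquad \eta=\inf\{\|\bx'-\bx\|_\infty:\mC(\bx')\ne\mC(\bx)\}.
\]
Here $s^2$ is the within-cluster variance. We call $\eta$ the \emph{margin}: moving every observation by less than $\eta$ leaves the partition unchanged.

Fix $\eps\in(0,1/3)$ in advance and define
\begin{gather*}
L=r\Bigl(\frac{(1-3\eps)n}{\kappa}-2K\Bigr)-\frac3{\sqrt\eps},\qquad
H(s,d)=\frac{ns^2}{md}+\frac{4s}{\sqrt\eps},\\
\gamma=|\nu|\sqrt{\frac\kappa\eps},\qquad
t_*=\min\Bigl\{\eta,\ \frac{d-\gamma s}{2+\gamma}\Bigr\}.
\end{gather*}
If $L$, $s$ and $t_*$ are positive, set
\begin{equation}\label{pval}\tag{p-margin}
p_{\kappa,r}(\bx)=\exp\bigl(-L\,I(\bx)\bigr),\qquad I(\bx)=\int_0^{t_*}\frac{\mathrm dt}{H(s+t,\,d-2t)}.
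\end{equation}
Otherwise set $p_{\kappa,r}(\bx)=1$.

\begin{theorem}\label{th:main}
Let $\mC$ be any clustering algorithm, and let $\bX$ follow~\eqref{ell} with any $g$ and any $\bO\in\mD(\kappa,r)$. For every partition $\mP$ selected with positive probability, every pair of its clusters and every $\bmu$ satisfying~\eqref{H0},
\[
\PP\bigl(p_{\kappa,r}(\bX)\le\alpha\ \big|\ \mC(\bX)=\mP\bigr)\le\alpha\qquad\text{for all }\alpha\in(0,1).
\]
This remains true if $\eta$ is replaced by any measurable lower bound.
\end{theorem}

The proof is in Appendix~\ref{app:main}. It combines two motions. The first brings $\bx^T\nu$ towards $\delta$, which raises the null density. The second spreads the observations inside their clusters, which expands volume but may lower the density. We scale them so that the gain always covers the loss, whatever $\bmu$ and $\bO$ are. The quantity $I(\bx)$ is a lower bound on the time needed to leave $E$, and $L$ is a lower bound on the rate of expansion.

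The within-cluster variance is computed on the clustered data themselves. Plugging it into a known-variance test is anticonservative~\cite{YB,CG26}, whereas Theorem~\ref{th:main} accounts for its selection bias. Since $p_{\kappa,r}$ is non-increasing in $d$, the values of $\delta$ that are not rejected form a ball centred at $\bx^T\nu$, possibly of infinite radius. This ball has conditional coverage at least $1-\alpha$.

A simple lower bound on $I$ will be useful. Write $1/H(s,d)=md/(ns^2+4msd/\sqrt\eps)$ and bound the denominator over the range of integration. This gives
\begin{equation}\label{Ilow}
I(\bx)\ge\frac{m\,t\,(d-t)}{n(s+t)^2+4m(s+t)d/\sqrt\eps},\qquad 0\le t\le t_*.
\end{equation}

\subsection{Computation for hierarchical and $k$-means clustering}

Evaluating~\eqref{pval} takes one univariate integral and a lower bound on $\eta$. The following bounds require only one run of the algorithm.

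\begin{prop}\label{prop:margin}
Let distances be Euclidean, and let dendrograms be cut at $K$ clusters, with $2\le K<n$.
\begin{enumerate}
\item[$(i)$] For single linkage with merge heights $\zeta_1\le\dots\le\zeta_{n-1}$, we have $4\eta\ge\zeta_{n-K+1}-\zeta_{n-K}$.
\item[$(ii)$] For single, average or complete linkage, $4\eta$ is at least the smallest distance between observations of different clusters minus the largest distance within a cluster.
\item[$(iii)$] For Lloyd's $k$-means algorithm started from $K$ prescribed rows, $4\eta$ is at least the minimum, over all iterations and observations, of the distance to the second nearest centre minus the distance to the nearest one.
\end{enumerate}
\end{prop}

\section{Power analysis}\label{sec:power}

\subsection{Consistency}

We first consider clusters that the usual algorithms recover exactly. Put
\[
R_n=\sqrt{\tr\bS}+2\sqrt{\|\bS\|\log n}.
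\]

\begin{assumption}\label{as:sep}
The data follow~\eqref{MN}, where $\bU$ has unit diagonal, $\max_i\sum_j|U_{ij}|\le\kappa$ and $r\le\tr\bS/\|\bS\|$. The rows of $\bmu$ are constant on each cluster of $\mP$, and the means of different clusters are at distance at least $\Delta\ge8R_n$. The algorithm is single, average or complete linkage cut at $K$ clusters, or Lloyd's algorithm with one initial row in each cluster.
\end{assumption}

\begin{prop}\label{prop:cons}
Let Assumption~\ref{as:sep} hold, with $\delta=0$, $L>0$ and $m\ge2\kappa/\eps$. With probability at least $1-1/n$, we have $\mC(\bX)=\mP$ and
\[
p_{\kappa,r}(\bX)\le\Bigl(1+\frac{\Delta}{8R_n}\Bigr)^{-L/(n/m+4/\sqrt\eps)}.
\]
\end{prop}

If $K$ and $\eps$ are fixed, $m\asymp n$ and $\kappa=o(n)$, the bound is at most $\exp(-crn/\kappa)$ for some $c>0$ and all large $n$. The condition on $\kappa$ allows long-range dependence. For instance, it can be met whenever $|U_{ij}|$ is bounded by a given function of $|i-j|$ that tends to zero.

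\subsection{The detection boundary}

We next ask how far $\delta$ must be from $\bmu^T\nu$ in order to be rejected.

\begin{theorem}\label{th:sharp}
Let $n\to\infty$ under Assumption~\ref{as:sep}, with $p$, $\bS$, $r$ and $K$ fixed and $|\mG_1|=|\mG_2|=m\asymp n$. Let $\kappa$, $\alpha$ and $\eps$ depend on $n$, put $\ell=\log(1/\alpha)$, and suppose that
\[
\eps\to0,\qquad \eps\ell\to\infty,\qquad \frac{\kappa\ell}{\eps n}\to0.
\]
Fix $\beta\in(0,1)$ and set $d_n=2\sqrt{\kappa\ell\tr\bS/(rm)}$.
\begin{enumerate}
\item[$(i)$] If $|\bmu^T\nu-\delta|\ge(1+\beta)d_n$, then $\PP(\bX\in E,\ p_{\kappa,r}(\bX)\le\alpha)\to1$.
\item[$(ii)$] Let $r=\tr\bS/\|\bS\|$. For every sequence of means satisfying Assumption~\ref{as:sep}, there are matrices $\bU$ satisfying it and vectors $\delta$ with $|\bmu^T\nu-\delta|=(1-\beta)d_n$ for which every test of selective level $\alpha$ has conditional power tending to zero. This holds even for tests that know $\bU$ and $\bS$.
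\end{enumerate}
\end{theorem}

A suitable $\eps$ exists whenever $\alpha\to0$ and $\kappa\ell=o(n)$. In this regime, knowing only $\kappa$ and the effective rank $\tr\bS/\|\bS\|$ gives the same worst-case boundary, to first order, as knowing both matrices. The default $r=1$ loses a factor of at most $\sqrt p$.

\subsection{The role of the margin}

Suppose that $s$, $d$, $n/m$ and $\eps$ are of order one and that $\kappa\log(1/\alpha)/n$ is small. By~\eqref{Ilow}, our test rejects once $\eta$ exceeds a constant multiple of $\kappa\log(1/\alpha)/n$. At small levels, this order cannot be improved for all algorithms, even if the covariance is known.

For $|\mG_1|=|\mG_2|=m>\kappa$, define $\bU_\kappa$ as follows. It has unit diagonal, off-diagonal entries $(\kappa-1)/(m-1)$ within $\mG_1$ and within $\mG_2$, and zeros elsewhere. It is positive definite, its row sums are at most $\kappa$, and $\bU_\kappa\nu=\kappa\nu$.

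\begin{prop}\label{prop:need}
Let $p=1$, $n=2m$ and $\delta=0$. Let $\mC$ put the positive observations in the first cluster and the others in the second, and let $\mP=(\mG_1,\mG_2)$. Consider any test of selective level $\alpha$ for Gaussian data with known covariance $\bU_\kappa$. If $\mu_i=\Delta/2$ on $\mG_1$ and $\mu_i=-\Delta/2$ on $\mG_2$, for any $\Delta>0$, then
\[
\PP\Bigl(\text{reject and }\eta\le\frac{\kappa\log(1/\alpha)}{n\Delta}\ \Big|\ \bX\in E\Bigr)\le\frac{2\kappa\sqrt\alpha}{\Delta}.
\]
\end{prop}

\section{Discussion}

The main theorem of~\cite{GDCN} needs a known, separable, Gaussian model with compound symmetric dependence between observations. Theorem~\ref{th:main} tests the same hypothesis, for the same class of algorithms and at every sample size, without any of these four requirements. It uses neither an independent copy of the data nor a condition on the means. Unlike the tests of~\cite{YB,CG26}, it allows dependent observations and unequal means inside the clusters.

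The result has three limitations. First, $\kappa$ must be supplied. Proposition~\ref{prop:imposs} shows that some input of this kind is needed, and one can report the values of $\kappa$ for which a rejection persists. Second, the test is conservative, and we have not optimized its finite-sample constants or studied it numerically. Third, we have proved consistency only for separated clusters. When clusters overlap, the margin can be small, and the test of~\cite{CG26} may be much more powerful for its own null hypothesis and model. Proposition~\ref{prop:need} shows that small margins are a real obstacle under~\eqref{H0} for one simple rule. The best attainable power for overlapping clusters under a given linkage remains open.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:known}}

Let $D=\bX^T\nu\sim\mathcal N_p(0,\bV)$. Since $\mathrm{Cov}(X_i,D)=\sum_j\nu_j\Omega_{ij}$, the matrix $\mathbf R$ with rows $X_i-\sum_j\nu_j\Omega_{ij}\bV^{-1}D$ is uncorrelated with $D$, hence independent of it. Moreover, $\|D\|_\bV\sim\chi_p$ is independent of $D/\|D\|_\bV$.

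The map $\phi\mapsto\bX'(\phi)$ depends only on $(\mathbf R,D/\|D\|_\bV)$, and $\bX=\bX'(\|D\|_\bV)$. Given this pair and the selection event, $\|D\|_\bV$ therefore has the $\chi_p$ law truncated to the stated set. That law is continuous, so $p_{\bO}(\bX)$ is conditionally uniform. Integrating out the pair completes the proof. \qed

\subsection{Proofs of Section~\ref{sec:unknown}}

\subsubsection{Proof of Theorem~\ref{th:main}}\label{app:main}

For $M>0$ and $z\in\R^p$, let $h_M(z)=z\,(1+|z|^2/M^2)^{-1/2}$. This is the gradient of the pseudo-Huber loss, and it is smooth in $(M,z)$.

\begin{lemma}\label{lem:h}
For all $z,\theta\in\R^p$:
\begin{enumerate}
\item[$(i)$] $|h_M(z)|\le M$ and $|\partial_Mh_M(z)|\le1$;
\item[$(ii)$] the Jacobian of $h_M$ at $z$ is symmetric, and its smallest eigenvalue $w$ satisfies $0<w\le1$ and $w\ge1-3|z|^2/(2M^2)$;
\item[$(iii)$] $(h_M(z)+h_M(\theta))^T(z-\theta)\le|z|^2$.
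\end{enumerate}
\end{lemma}

\begin{proof}
Put $q=|z|^2/M^2$. Then $|h_M(z)|=M(q/(1+q))^{1/2}$ and $|\partial_Mh_M(z)|=(q/(1+q))^{3/2}$, which gives $(i)$. The Jacobian is $(1+q)^{-1/2}\bI_p-(1+q)^{-3/2}zz^T/M^2$. Its smallest eigenvalue is $(1+q)^{-3/2}\ge1-3q/2$, which gives $(ii)$.

For $(iii)$, write $h_M(z)=az$ and $h_M(\theta)=a'\theta$ with $a,a'\in(0,1]$. The left side is at most
\[
Q=a|z|^2-a'|\theta|^2+|a-a'|\,|z|\,|\theta|.
\]
If $|\theta|\ge|z|$, then $a'\le a$ and $a'|\theta|\ge a|z|$, so $Q=(a|z|-a'|\theta|)(|z|+|\theta|)\le0$. Otherwise $a'\ge a$, and $Q=(a|z|+a'|\theta|)(|z|-|\theta|)\le|z|^2-|\theta|^2$.
\end{proof}

Fix the partition, the pair of clusters and a null distribution. With $\bP$ and $\nu$ fixed, $s$ and $d$ are defined on all of $\R^{n\times p}$. Since $\|\bP\bA\|_F\le\sqrt n\|\bA\|_\infty$ and $\sum_i|\nu_i|=2$,
\begin{equation}\label{lip}
|s(\bx')-s(\bx)|\le\|\bx'-\bx\|_\infty,\qquad |d(\bx')-d(\bx)|\le2\|\bx'-\bx\|_\infty.
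\end{equation}
Take $v$ and $B$ from Definition~\ref{def:class}, and let $\omega=\kappa v/r$. On the open set $O_0=\{0<\gamma s<d\}$, put
\[
\by=\bP\bx,\quad \boldsymbol\theta=\bP\bmu,\quad M=\frac{s}{\sqrt\eps},\quad u=\frac{\bx^T\nu-\delta}{d},\quad F_i=h_M(y_i)+h_M(\theta_i).
\]
Let $\mathbf F$ be the matrix with rows $F_i$, and define the smooth vector fields
\[
\mathbf G(\bx)=\bP\mathbf F-\frac{ns^2}{d}\,\nu u^T,\qquad \mathbf W(\bx)=\frac1\omega\,\bO\,\mathbf G(\bx).
\]

\begin{lemma}\label{lem:field}
On $O_0$ we have:
\[
(i)\ \ \langle\mathbf G,\bx-\bmu\rangle\le0,\qquad (ii)\ \ \|\mathbf W\|_\infty\le H(s,d),\qquad (iii)\ \ \dv\mathbf W\ge L.
\]
\end{lemma}

\begin{proof}
Call a matrix \emph{centred} if its rows sum to zero. Every matrix of the form $\bP\bA$ or $\nu z^T$ is centred. On centred matrices, $\bO$ agrees with the symmetric operator $\tilde\bO$ whose blocks are $\tilde\Omega_{ij}$. By~\eqref{class}, the norm of $\tilde\bO$ induced by $\|\cdot\|_\infty$ is at most $\omega$. This bounds its spectral radius, and hence its spectral norm. Therefore, for centred $\bA$,
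\begin{equation}\label{opb}
\|\bO\bA\|_\infty\le\omega\|\bA\|_\infty,\qquad\|\bO\bA\|_F\le\omega\|\bA\|_F.
\end{equation}
In the same way, the symmetric $n\times n$ matrix $\bT$ with entries $T_{ij}=\tr\tilde\Omega_{ij}$ satisfies $\|\bT\|\le\kappa v$. Also $T_{ii}\ge v$.

$(i)$ Lemma~\ref{lem:h}$(iii)$ gives
\[
\langle\bP\mathbf F,\bx-\bmu\rangle=\sum_iF_i^T(y_i-\theta_i)\le\|\by\|_F^2=ns^2.
\]
Under~\eqref{H0}, $\langle\nu u^T,\bx-\bmu\rangle=u^T(\bx^T\nu-\delta)=d$. The second term of $\mathbf G$ thus contributes exactly $-ns^2$.

$(ii)$ We have $\|\bP\mathbf F\|_\infty\le2\|\mathbf F\|_\infty\le4M$ and $\|\nu u^T\|_\infty=1/m$. Hence $\|\mathbf G\|_\infty\le H(s,d)$. Since $\mathbf G$ is centred, \eqref{opb} applies.

$(iii)$ The divergence of $\bO\mathbf G$ is the trace of $\bO$ composed with the differential of $\mathbf G$. We treat the two terms of $\mathbf G$ in turn.

\emph{First term.} Let $\mathbf J$ be the block diagonal operator whose $i$th block $J_i$ is the Jacobian of $h_M$ at $y_i$. Let $\mathbf Y$ have rows $\partial_Mh_M(y_i)+\partial_Mh_M(\theta_i)$. The differential of $\bP\mathbf F$ is
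\[
\bZ\mapsto\bP\mathbf J\bP\bZ+\langle\nabla M,\bZ\rangle\,\bP\mathbf Y,\qquad \nabla M=\frac{\by}{ns\sqrt\eps}.
\]
Viewing $\bP$ as an operator on $\R^{n\times p}$, we obtain
\[
\dv(\bO\bP\mathbf F)=\tr(\bP\bO\bP\,\mathbf J)+\langle\nabla M,\bO\bP\mathbf Y\rangle.
\]
Here $\|\nabla M\|_F=(n\eps)^{-1/2}$ and $\|\bP\mathbf Y\|_F\le2\sqrt n$. By~\eqref{opb}, the last term is at least $-2\omega/\sqrt\eps$.

The $i$th diagonal block of $\bP\bO\bP$ is positive semidefinite. Its trace is $(\bP\bT\bP)_{ii}$, because $\bP\mathbf 1_n=0$. Let $w_i$ be the smallest eigenvalue of $J_i$ and let $\mathbf D=\mathrm{diag}(w_1,\dots,w_n)$. Then
\[
\tr(\bP\bO\bP\,\mathbf J)\ge\sum_iw_i(\bP\bT\bP)_{ii}
=\tr(\mathbf D\bT)-\tr\bigl(\mathbf D(\bI_n-\bP)\bT\bigr)-\tr\bigl(\mathbf D\bP\bT(\bI_n-\bP)\bigr).
\]
The last two matrices have rank at most $K$ and spectral norm at most $\kappa v$, so each trace is at most $K\kappa v$. By Lemma~\ref{lem:h}$(ii)$ and the identity $\|\by\|_F^2/M^2=\eps n$,
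\[
\tr(\mathbf D\bT)\ge v\sum_iw_i\ge(1-3\eps/2)\,nv.
\]
Consequently,
\begin{equation}\label{div1}
\dv(\bO\bP\mathbf F)\ge(1-3\eps/2)\,nv-2K\kappa v-2\omega/\sqrt\eps.
\end{equation}

\emph{Second term.} Define $\Lambda z=\nu z^T$ for $z\in\R^p$. Its adjoint is $\Lambda^*\bZ=\bZ^T\nu$, and $\Lambda^*\bO\Lambda=\bV$. Put $\bA=\Lambda u$, so that $u^T\bV u=\langle\bA,\bO\bA\rangle$. The differential of $ns^2\bA/d$ is
\[
\bZ\mapsto\frac{2\langle\by,\bZ\rangle}{d}\,\bA+\frac{ns^2}{d^2}\,\Lambda(\bI_p-2uu^T)\Lambda^*\bZ.
\]
It follows that
\[
\dv\Bigl(\frac{ns^2}{d}\bO\bA\Bigr)=\frac2d\langle\by,\bO\bA\rangle-\frac{2ns^2}{d^2}\langle\bA,\bO\bA\rangle+\frac{ns^2}{d^2}\tr\bV.
\]
Since $\bO$ is positive definite, completing the square bounds the sum of the first two terms by $\langle\by,\bO\by\rangle/(2ns^2)$. By~\eqref{opb}, this is at most $\omega/2$. For the third term, $\tr\bV=\nu^T\bT\nu\le\kappa v|\nu|^2=\eps v\gamma^2$, and $\gamma s<d$. Hence
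\begin{equation}\label{div2}
\dv\Bigl(\frac{ns^2}{d}\bO\bA\Bigr)\le\frac\omega2+\eps nv.
\end{equation}
Subtracting~\eqref{div2} from~\eqref{div1} and dividing by $\omega=\kappa v/r$ gives
\[
\dv\mathbf W\ge r\Bigl(\frac{(1-5\eps/2)n}{\kappa}-2K\Bigr)-\frac2{\sqrt\eps}-\frac12\ge L.\qedhere
\]
\end{proof}

Let $O$ be the intersection of $O_0$ with the interior of $E$. Equivalently, $O=\{\bx\in E:s>0,\ t_*>0\}$. Let $\Psi_\tau$ denote the maximal flow of $\mathbf W$ on $O$.

\begin{lemma}\label{lem:exit}
If $\bx\in O$ and $0<\tau<I(\bx)$, the trajectory of $\bx$ is defined and remains in $O$ up to time $\tau$.
\end{lemma}

\begin{proof}
Write $s$, $d$ and $t_*$ for the values at $\bx$. For $0\le z\le t_*$, let
\[
N(z)=\int_0^z\frac{\mathrm dt}{H(s+t,d-2t)},
\]
and choose $t_1\in(0,t_*)$ with $N(t_1)=\tau$. By~\eqref{lip} and the definition of $t_*$, every point of the ball $\mathcal B=\{\bx':\|\bx'-\bx\|_\infty\le t_1\}$ is interior to $E$ and satisfies $\gamma s(\bx')<d(\bx')$.

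For times $\sigma\le\tau$ at which the trajectory exists, let $z(\sigma)$ be its length up to time $\sigma$ in the norm $\|\cdot\|_\infty$. The function $H$ increases in its first argument and decreases in its second. By Lemma~\ref{lem:field}$(ii)$ and~\eqref{lip}, we thus have $z'\le H(s+z,d-2z)$ as long as $z<t_*$. In that range, $N(z(\sigma))\le\sigma\le N(t_1)$. By continuity, $z$ never exceeds $t_1$, so the trajectory stays in $\mathcal B$.

On $O_0$ we also have $H\le Cs$, with $C=n/(m\gamma)+4/\sqrt\eps$. By~\eqref{lip} and Gronwall's inequality, $s(\Psi_\sigma\bx)\ge se^{-C\tau}$. The trajectory is therefore confined to $\mathcal B\cap\{\bx':s(\bx')\ge se^{-C\tau}\}$. This is a compact subset of $O$, so the maximal solution extends beyond time $\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We may assume $L>0$. For $\tau>0$, let $A_\tau=\{\bx\in O:I(\bx)>\tau\}$, which is open. By Lemma~\ref{lem:exit}, $\Psi_\tau$ is a diffeomorphism from $A_\tau$ onto a subset of $E$. Liouville's formula and Lemma~\ref{lem:field}$(iii)$ give
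\[
\det D\Psi_\tau(\bx)=\exp\int_0^\tau\dv\mathbf W(\Psi_\sigma\bx)\,\mathrm d\sigma\ge e^{L\tau}.
\]
Along a trajectory, the derivative of $\langle\bx-\bmu,\bO^{-1}(\bx-\bmu)\rangle$ is $2\langle\mathbf G,\bx-\bmu\rangle/\omega$. This is non-positive by Lemma~\ref{lem:field}$(i)$. Since $g$ is non-increasing, $f(\Psi_\tau\bx)\ge f(\bx)$. A change of variables now yields
\[
\PP(\bX\in E)\ge\int_{A_\tau}f(\Psi_\tau\bx)\det D\Psi_\tau(\bx)\,\mathrm d\bx\ge e^{L\tau}\,\PP(\bX\in A_\tau).
\]
The set $\{\bx\in E:p_{\kappa,r}(\bx)\le\alpha\}$ is contained in $A_\tau$ for every $\tau<\log(1/\alpha)/L$. Letting $\tau$ increase to this value proves the bound. Replacing $\eta$ by a smaller number can only increase $p_{\kappa,r}$, which proves the last assertion.
\end{proof}

\subsubsection{Proofs of Propositions~\ref{prop:imposs} and~\ref{prop:margin}}

\begin{proof}[Proof of Proposition~\ref{prop:imposs}]
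The function $k=(\psi-\alpha)\mathbf 1_E$ is bounded and invariant under $\bx\mapsto c\bx$. Let $\bx_0$ be a Lebesgue point of $k$. Take independent standard Gaussian variables $Z_0\in\R$ and $\bZ\in\R^{n\times p}$. For $t>0$, the matrix $Z_0\bx_0+t\bZ$ is a non-degenerate Gaussian with mean zero, so
\[
0\ge\EE\,k(Z_0\bx_0+t\bZ)=\EE\,k(\bx_0+t\bZ/Z_0).
\]
Condition on $Z_0$ and let $t\to0$. The Gaussian average of $k$ converges to $k(\bx_0)$, because $\bx_0$ is a Lebesgue point. Dominated convergence gives $k(\bx_0)\le0$. Almost every point is a Lebesgue point, so the result follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:margin}]
Let $\|\bx'-\bx\|_\infty=t$, with $4t$ smaller than the stated gap. Every distance between two rows, or between a row and an average of rows, changes by at most $2t$.

$(i)$ In $\bx'$, each cluster is connected by edges of length at most $\zeta_{n-K}+2t$. Distances between clusters are at least $\zeta_{n-K+1}-2t$, which is larger. Single linkage therefore returns the same $K$ components.

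$(ii)$ In $\bx'$, every distance within a cluster of $\mP$ is smaller than every distance between clusters. The linkage of two groups lies between their smallest and largest pairwise distances. Suppose that more than $K$ groups remain, each contained in a cluster of $\mP$. Two of them lie in the same cluster, so the next merge takes place inside a cluster. By induction, the algorithm reaches $\mP$.

$(iii)$ By induction on the iterations, the centres for $\bx$ and $\bx'$ are averages over the same sets of indices. Each observation then keeps its nearest centre, so the next assignments also agree.
\end{proof}

\subsection{Proofs of Section~\ref{sec:power}}

Write $\boldsymbol\xi=\bX-\bmu$. The Gaussian concentration inequality~\cite[Theorem 5.6]{BLM} states that a $c$-Lipschitz function of a standard Gaussian vector exceeds its mean by $ct$ with probability at most $e^{-t^2/2}$. Under Assumption~\ref{as:sep}, it gives $\PP(|\xi_i|>R_n)\le n^{-2}$ for each $i$.

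The arguments for Proposition~\ref{prop:margin}$(ii)$ and $(iii)$ show that $\mC(\bx')=\mP$ whenever $\|\bx'-\bmu\|_\infty<\Delta/4$. Hence, with probability at least $1-1/n$,
\begin{equation}\label{good}
\|\boldsymbol\xi\|_\infty\le R_n,\qquad \bX\in E,\qquad \eta\ge\Delta/8.
\end{equation}
Since $\bP\bmu=0$, we also have $s\le\|\boldsymbol\xi\|_F/\sqrt n$. If $L>0$, then $n>K$ and $s>0$ almost surely.

\begin{proof}[Proof of Proposition~\ref{prop:cons}]
On the event~\eqref{good}, $s\le R_n\le\Delta/8$ and $d\ge3\Delta/4$. Also $\gamma^2\le2\kappa/(m\eps)\le1$, so $t_*\ge\min(\Delta/8,5\Delta/24)=\Delta/8$. For $t\le\Delta/8$ we have $s+t\le d-2t$, and therefore
\[
H(s+t,d-2t)\le(R_n+t)\Bigl(\frac nm+\frac4{\sqrt\eps}\Bigr).
\]
Integrating the reciprocal over $[0,\Delta/8]$ gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
The hypotheses imply $\ell\to\infty$ and $\kappa=o(n)$.

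$(i)$ The variable $\|\boldsymbol\xi\|_F^2/n$ has mean $\tr\bS$ and variance
\[
2\tr(\bU^2)\tr(\bS^2)/n^2\le2\kappa\tr(\bS^2)/n\to0.
\]
Moreover, $\EE|\boldsymbol\xi^T\nu|^2\le2\kappa\tr\bS/m=o(d_n^2)$. Hence there are constants $\bar s\to\sqrt{\tr\bS}$ such that, with probability tending to one, \eqref{good} holds, $s\le\bar s$ and $d\ge\bar d:=(1+\beta/2)d_n$. The integral $I$ is non-increasing in $s$ and non-decreasing in $d$, so it suffices to bound it at $(\bar s,\bar d)$.

We have $\gamma^2/d_n^2=O(1/(\eps\ell))\to0$ and $d_n^2/\eps=O(\kappa\ell/(\eps n))\to0$, whereas $\eta\ge\sqrt{\tr\bS}$. At $(\bar s,\bar d)$ we thus have $t_*=(1/2-o(1))\bar d$, and~\eqref{Ilow} gives
\[
I\ge(1-o(1))\,\frac{m\bar d^{\,2}}{4n\tr\bS}.
\]
Since $\eps^{-1/2}=o(n/\kappa)$, we also have $L=(1-o(1))\,rn/\kappa$. Therefore $LI\ge(1-o(1))(1+\beta/2)^2\ell$, which exceeds $\ell$ for large $n$.

$(ii)$ Take $\bU=\bU_\kappa$, and let $e$ be a unit eigenvector of $\bS$ for its largest eigenvalue. Set
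\[
\bmu^0=\bmu-(1-\beta)d_n\,\frac{\nu e^T}{|\nu|^2},\qquad\delta=(\bmu^0)^T\nu.
\]
Then $|\bmu^T\nu-\delta|=(1-\beta)d_n$. As $\bU_\kappa\nu=\kappa\nu$ and $|\nu|^2=2/m$, the squared Mahalanobis distance between $\bmu$ and $\bmu^0$ is
\[
\frac{(1-\beta)^2d_n^2}{\kappa|\nu|^2\|\bS\|}=2(1-\beta)^2\ell.
\]
A test $\psi$ of selective level $\alpha$ satisfies $\EE_{\bmu^0}[\psi\mathbf 1_E]\le\alpha$. Let $\Phi$ be the standard normal distribution function. By the Neyman--Pearson lemma,
\[
\EE_{\bmu}[\psi\mathbf 1_E]\le\Phi\bigl((1-\beta)\sqrt{2\ell}-\Phi^{-1}(1-\alpha)\bigr).
\]
The right side tends to zero because $\Phi^{-1}(1-\alpha)\sim\sqrt{2\ell}$. Finally, $\PP_{\bmu}(\bX\in E)\to1$ by~\eqref{good}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:need}]
Let $\sigma_i=1$ on $\mG_1$ and $\sigma_i=-1$ on $\mG_2$. Up to a null set, $E=\{\sigma_ix_i>0\text{ for all }i\}$, and $\eta=\min_i|x_i|$ on $E$. Put $\lambda=m\Delta/\kappa$, and let $e_i$ be the $i$th basis vector of $\R^n$.

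The mean $\bmu^{(i)}=\bmu-\lambda\sigma_i\bU_\kappa e_i$ satisfies~\eqref{H0}, since $\nu^T\bmu^{(i)}=\Delta-\lambda\kappa/m=0$. On $E$, its likelihood ratio with respect to $\bmu$ is proportional to $e^{-\lambda|x_i|}$. Applying~\eqref{sel} to each $\bmu^{(i)}$ and summing over $i$, we find that the test $\psi$ satisfies
\begin{equation}\label{tilt}
\EE_{\bmu}[\psi Z\mid E]\le\alpha\,\EE_{\bmu}[Z\mid E],\qquad Z=\sum_ie^{-\lambda|X_i|}.
\end{equation}

The variables $\sigma_jX_j$ are jointly Gaussian with non-negative correlations. Hence $\PP(E\mid\sigma_iX_i=t)$ is non-decreasing in $t>0$, whereas $e^{-\lambda t}$ is decreasing. Chebyshev's association inequality gives
\[
\EE_{\bmu}\bigl[e^{-\lambda|X_i|}\mid E\bigr]\le\EE_{\bmu}\bigl[e^{-\lambda|X_i|}\mid\sigma_iX_i>0\bigr]\le\frac1\lambda.
\]
The last step uses that the density of $\sigma_iX_i$ given $\sigma_iX_i>0$ is at most $2/\sqrt{2\pi}<1$. The right side of~\eqref{tilt} is thus at most $\alpha n/\lambda=2\kappa\alpha/\Delta$. On the event $\eta\le\kappa\log(1/\alpha)/(n\Delta)$ we have $Z\ge e^{-\lambda\eta}\ge\sqrt\alpha$, and the claim follows.
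\end{proof}

\end{document}
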